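# The Interpolation Threshold of a Random Layer: Matching Bounds for Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-specific memorization results bound the size of an interpolating neural network in terms of the geometry of the data. They give sufficient conditions and leave open where the interpolation threshold lies. We locate it for networks whose first layer consists of random threshold neurons and whose later layers are arbitrary. For any two compact classes in any dimension, the expected critical width equals, up to absolute constants, the sum of an entropy term and a local Gaussian width term. Both are measured on the points that lie near the opposite class. No logarithmic factors are lost, and the number of samples does not enter. When the entropy term dominates, we also obtain the leading constant. Finally, we bound the variance of the critical width and deduce a necessary and sufficient condition for a sharp phase transition.

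## 1 Introduction

A network that is grown one neuron at a time eventually becomes able to fit its training data. The size at which this happens, the *interpolation threshold*, marks the peak of the double descent curve (Belkin et al., 2019). Classical memorization results bound it in terms of the number of samples. Since they cover all labelings at once, they cannot detect that some data sets are easier than others.

Dirksen, Finke and Genzel (2024) proposed to study the threshold one data set at a time. They apply a layer of random threshold neurons to two given classes and fit a second layer to the result. This succeeds at a size controlled by a *mutual covering* of the classes, however many samples there are. Their experiments show an abrupt passage from failure to success as the random layer widens. Their theorem does not say where this transition lies, whether the geometric quantities in the bound are real obstructions, or why the transition is abrupt.

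This paper answers these three questions for every data set. The main work lies in the lower bounds and in the bound on the transition window. Neither assumes any convexity, smoothness or randomness of the data. The lower bounds hold whatever is placed on top of the random layer and however it is trained.

### 1.1 Summary of Results

Let $\mathcal X^-,\mathcal X^+\subset R\mathbb B_2^d$ be disjoint, nonempty and compact, for instance finite. Let $\delta>0$ be their distance and fix $\lambda\ge R$. Draw $g_i\sim N(0,I_d)$ and $b_i\sim\mathrm{Unif}([-\lambda,\lambda])$, all independent. The random layer of width $n$ is
$$\Phi_n(x)=\big(\mathbf 1\{\langle g_i,x\rangle+b_i>0\}\big)_{i=1}^n .$$

**Definition 1 (Interpolation threshold).** The *interpolation threshold* is the random variable
$$T=\min\{n:\Phi_n(\mathcal X^-)\cap\Phi_n(\mathcal X^+)=\emptyset\}.$$

If $n<T$, two points with different labels have the same code, so no network with first layer $\Phi_n$ interpolates. If $n\ge T$, one further hidden layer suffices, with a neuron for each word in $\Phi_n(\mathcal X^-)$.

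Let $\mathcal N(A,t)$ be the least number of closed balls of radius $t$ that cover $A$. The Gaussian width of $A$ and its local version are
$$w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle,\qquad w_t(A)=\sup_{a\in\mathbb R^d}w\big(A\cap\mathbb B(a,t)\big),\qquad g\sim N(0,I_d).$$

**Definition 2 (Boundary complexity).** The *boundary set* $\mathcal L_t$ consists of the points of either class that lie within distance $t$ of the other class. The *global* and *local boundary complexities* are
$$\Gamma=\sup_{t\ge\delta}\frac{\log\mathcal N(\mathcal L_t,t)}{t},\qquad \Omega=\sup_{t\ge\delta}\Big(\frac1t+\frac{w_t(\mathcal L_t)^2}{t^3}\Big).$$

The first quantity counts the places where the classes approach each other. The second measures how high-dimensional a single such place can be.

**Theorem 3 (Informal).** *For every data set, with absolute implied constants,*
$$\mathbb ET\simeq\lambda(\Gamma+\Omega)\qquad\text{and}\qquad\operatorname{Var}T\lesssim\frac\lambda\delta\,\mathbb ET .$$
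*At a constant multiple of this width, an explicit three-layer network interpolates with high probability. The size of its second layer is bounded by a covering number of $\mathcal X^-$.*

For $N$ samples, elementary arguments place $\mathbb ET$ between the orders $\lambda/\delta$ and $(\lambda/\delta)\log N$. The theorem identifies the quantity that replaces $\log N$, and it applies equally to infinite classes. It also describes the phase transition.

**Corollary 4.** *Consider any sequence of data sets, along which $d,R,\lambda$ may vary.*

1. *$T/\mathbb ET\to1$ in probability if and only if $\delta(\Gamma+\Omega)\to\infty$.*
2. *If $\Omega=o(\Gamma)$ and $\lambda/R\to\infty$, then $T/(\sqrt{2\pi}\,\lambda\Gamma)\to1$ in probability.*

### 1.2 Organization

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 states the formal results and explains the ideas behind them. Section 3 contains the proofs, Section 4 evaluates the threshold in three examples, and Section 5 concludes.

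### 1.3 Related Works

**Memorization capacity.** Worst-case bounds for threshold networks go back to Baum (1988); see Vershynin (2020) and Rajput et al. (2021) for separated data. The closest work to ours is Dirksen, Finke and Genzel (2024), extended to invariant networks by Dirksen, Finke and Geuchen (2026). Suppose the classes are covered by $M^-$ and $M^+$ components with $\delta$-separated centers. They prove that a first layer of width
$$n\gtrsim\lambda\delta^{-1}\log(2M^-M^+)+\lambda\omega \tag{1}$$
suffices. Here $\omega$ is the largest ratio of the squared Gaussian width of a component to the cube of its center's distance from the opposite centers. The radius of a component must be smaller than that distance by a logarithmic factor.

Our $\Gamma$ and $\Omega$ are scale-by-scale versions of the two terms in (1). We show that in this form both are necessary for each individual data set. The bound (1) itself can be as large as the square of the true threshold (Section 4.3).

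**Separation capacity.** Dirksen, Genzel, Jacques and Stollenwerk (2022), who introduced mutual coverings, and Ghosal et al. (2022) give widths at which random ReLU networks make two classes linearly separable. Liu and Yang (2026) treat unions of convex sets and show that a squared Gaussian width is necessary on a particular family of cones.

**Random hyperplane tessellations.** Following Plan and Vershynin (2014), upper bounds that combine a net with a local Gaussian width were developed by Oymak and Recht (2015) and Dirksen and Mendelson (2021). Our upper bound follows their scheme. Dirksen, Mendelson and Stollenwerk (2022) prove a lower bound for preserving distances on symmetric convex bodies. It exhibits points separated by too many hyperplanes, whereas we need points separated by none. Chen et al. (2026) find such points in sets of approximately sparse vectors, up to logarithmic factors, by working inside an embedded Euclidean ball. General classes contain no such ball.

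**Cover times.** The variable $T$ is the time needed to cover $\mathcal X^-\times\mathcal X^+$ by i.i.d. random subsets. Aldous (1991) reduced the concentration of such times to a property of the last uncovered set. We use his reduction and verify that property geometrically. Harmonic numbers enter our lower bound as they do in Matthews (1988). Following a potential while constraints are added one by one is familiar from the perceptron (Talagrand, 1999). For convex cones, the role of the squared Gaussian width in locating phase transitions is established in Amelunxen et al. (2014).

### 1.4 Setup and Notation

The letters $c,C$ and the symbols $\lesssim,\simeq$ refer to absolute constants, and subscripts indicate any further dependence. Norms are Euclidean norms or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb B(a,t)$ for a closed ball, $\mathrm d$ for Euclidean distance and $\mathrm d_H$ for Hamming distance. A set is *$s$-separated* if its points have pairwise distances greater than $s$. The width $w$ is nonnegative, monotone and translation invariant. We set $w(\emptyset)=\log\mathcal N(\emptyset,t)=0$.

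Let $H_i$ be the hyperplane $\{x:\langle g_i,x\rangle+b_i=0\}$. It *splits* a pair $(x,y)$ if the $i$th neuron takes different values at $x$ and $y$. The *length* of the pair is $\|x-y\|$. For $Q\subset\mathcal P:=\mathcal X^-\times\mathcal X^+$ we use the following notation.

- $T(Q)$ is the first time at which every pair of $Q$ has been split, and $\mu(Q)=\mathbb ET(Q)$. Thus $T=T(\mathcal P)$.
- $q(Q)$ is the probability that a single random hyperplane splits all pairs of $Q$.
- $\mathcal L_t(Q)$ is the set of endpoints of pairs in $Q$ of length at most $t$.
- $\Gamma(Q)$ and $\Omega(Q)$ are given by Definition 2, with $\mathcal L_t(Q)$ in place of $\mathcal L_t$ and the same $\delta$.

All sets of pairs below are $\sigma$-compact. The event that some pair remains unsplit is then a projection of a $\sigma$-compact set, hence measurable.

We use three standard Gaussian facts (Vershynin, 2018; Boucheron et al., 2013).

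- *Sudakov's inequality.* We have $\log\mathcal N(A,s)\lesssim w(A)^2/s^2$. The same bound holds for the logarithm of the size of any $s$-separated subset of $A$.
- *Concentration.* An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{v(F-\mathbb EF)}\le e^{L^2v^2/2}$ for all real $v$. Each tail at distance $s$ from the mean therefore has probability at most $e^{-s^2/2L^2}$.
- *Chevet's inequality.* If $G$ is a standard Gaussian matrix, $\Lambda$ is a fixed matrix and $Z\subset\mathbb B(0,r)$, then $\mathbb E\sup_{z\in Z}\|\Lambda Gz\|\le2(\|\Lambda\|w(Z)+r\|\Lambda\|_F)$.

## 2 Interpolation Threshold and Main Results

Set $\beta=1-e^{-\lambda^2/2R^2}$. Then $\beta>1/3$ always, and $\beta>0.98$ if $\lambda\ge3R$.

**Theorem 5 (Location of the threshold).** *We have $\mathbb ET\gtrsim\lambda\Omega$. For every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\Gamma-C_\varepsilon\Omega\ \le\ \frac{\mathbb ET}{\sqrt{2\pi}\,\lambda}\ \le\ \frac{1+\varepsilon}{\beta}\,\Gamma+C_\varepsilon\Omega .$$
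*Consequently, $\mathbb ET\simeq\lambda(\Gamma+\Omega)$.*

**Theorem 6 (Transition window).** *We have*
$$\operatorname{Var}T\lesssim\frac\lambda\delta\,\mathbb ET\qquad\text{and}\qquad\mathbb P(T>2\,\mathbb ET)\ge\exp\Big(-C\,\frac\delta\lambda\,\mathbb ET\Big).$$

Next we show that the construction of Dirksen, Finke and Genzel (2024, Algorithm 1) attains the order of the threshold on every input. Define
$$D(x,y)=\langle\mathbf 1-\Phi_n(x),\Phi_n(y)\rangle,\qquad m(x)=\min_{y\in\mathcal X^+}D(x,y).$$
They associate with $x_*\in\mathcal X^-$ the second-layer neuron that is active at $x$ when $D(x_*,x)<m(x_*)$. It is never active on $\mathcal X^+$. Their *forward selection* repeatedly picks a point of $\mathcal X^-$ at which no chosen neuron is active and adds its neuron. The output layer tests whether any neuron is active.

Let $M(\alpha)$ be the least number of balls $\mathbb B(a,\alpha\,\mathrm d(a,\mathcal X^+))$, with $a\in\mathcal X^-$, that cover $\mathcal X^-$.

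**Theorem 7 (Size of an interpolating net).** *Let $\eta\in(0,1)$ and $n\ge C\lambda(\Gamma+\Omega+\delta^{-1}\log(1/\eta))$. With probability at least $1-\eta$, forward selection in any order terminates with an interpolating network. The width $\hat n$ of its second layer satisfies $M(20)\le\hat n\le M(1/50)$.*

The difficulty in the lower bounds is dependence. A pair of length $t$ survives $n$ hyperplanes with probability $e^{-\Theta(nt/\lambda)}$, so among $e^k$ such pairs one expects a survivor until $n\simeq k\lambda/t$. For general covering problems this reasoning fails, because one rare draw may cover everything. The next result rules this out for hyperplanes. It drives both the entropy lower bound and the variance bound. Put
$$\kappa_t(Q)=\log\mathcal N(\mathcal L_t(Q),t)+w_t(\mathcal L_t(Q))^2/t^2 .$$

**Proposition 8 (Splitting many pairs at once).** *If $\mathcal L_t(Q)\neq\emptyset$, then*
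$$q(Q)\le C\,\frac t\lambda\,\exp\big(-c\sqrt{\kappa_t(Q)}\big).$$

The bound $\mathbb ET\gtrsim\lambda\Omega$ needs a different argument. Fix a point of one class and follow the points of the other class, within distance $r$, that still share its code. We show that each new neuron lowers the squared Gaussian width of this set by only $O(r^3/\lambda)$ on average.

**Remark 9.** Theorems 5 and 6 hold with the same proofs for any finite number of classes, with $\mathcal P$ the set of pairs having different labels. The variance bound does not use labels at all. It holds for every compact set of pairs in $R\mathbb B_2^d$ of length at least $\delta$. In particular, it applies to the number of one-bit measurements needed to distinguish all points of a compact set that are at least $\delta$ apart.

## 3 Proofs

The statements are invariant under a joint rescaling of the data and $\lambda$. Throughout this section we take $\lambda=1/\sqrt{2\pi}$. The bias then has density at most $2$, all pairs have length less than $0.8$, and $\Omega(Q)\ge1/\delta\ge1$.

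### 3.1 Proof of Theorem 5: Upper Bound

**Lemma 10.** *The probability $p$ that a random hyperplane splits $x,y\in R\mathbb B_2^d$ satisfies $\beta\|x-y\|\le p\le\|x-y\|$.*

*Proof.* Let $\xi=\langle g,x-y\rangle/\|x-y\|$ and $x_v=x+v(y-x)$. Integrating over the bias gives
$$p=\frac{\|x-y\|}{2\lambda}\int_0^1\mathbb E\big[|\xi|\,\mathbf 1\{|\langle g,x_v\rangle|\le\lambda\}\big]\,dv .$$
The expectation is at most $\sqrt{2/\pi}=2\lambda$. The event in it is at least as likely as $\{|\xi|\le\lambda/R\}$. By rearrangement, the expectation is thus at least $\mathbb E[|\xi|\mathbf 1\{|\xi|\le\lambda/R\}]=\beta\sqrt{2/\pi}$. ∎

**Lemma 11.** *For each $\theta\in(0,1)$ there is $\rho=\rho(\theta)\in(0,\theta]$ with the following property. If $a\in A\subset\mathbb B(a,\rho t)$ and $w(A)^2\le\rho^2nt^3$, then with probability at least $1-2e^{-2nt}$,*
$$\sup_{x\in A}\mathrm d_H(\Phi_n(x),\Phi_n(a))\le\theta nt. \tag{2}$$

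*Proof.* Choose a unit vector $e$ with $a\in\mathbb Re$. Write $g_i=\xi_ie+g_i'$ with $g_i'\perp e$, and let $\tau_i=\langle g_i,a\rangle+b_i$. The pair $(\xi_i,\tau_i)$ is independent of $g_i'$. Given $\xi_i$, the density of $\tau_i$ is at most $2$. Put $s=\sqrt\rho\,t$ and
$$I=\{i:|\tau_i|>2s(1+|\xi_i|)\},\qquad S=\sum_{i=1}^n\min\Big\{1,\frac{4s^2(1+|\xi_i|)^2}{\tau_i^2}\Big\}.$$
Since $\int\min\{1,v^2/\tau^2\}\,d\tau=4v$ for $v>0$, we have $\mathbb ES\le32ns$. For small enough $\rho$, Chernoff's bound gives
$$\mathbb P(S\ge\theta nt/2)\le(64\mathrm e\sqrt\rho/\theta)^{\theta nt/2}\le e^{-2nt}.$$

If $H_i$ splits $(a,x)$, then $|\tau_i|\le s|\xi_i|+|\langle g_i',x-a\rangle|$. For $i\in I$ this forces $|\tau_i|\le2|\langle g_i',x-a\rangle|$. Let $G'$ have rows $g_i'$ and let $\Lambda=\operatorname{diag}(\mathbf 1\{i\in I\}/|\tau_i|)$. At most $S$ indices lie outside $I$, so the left side of (2) is at most
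$$S+4F^2,\qquad F=\sup_{x\in A}\|\Lambda G'(x-a)\|.$$

Condition on all $(\xi_i,\tau_i)$ and assume $S\le\theta nt/2$. We have $\|\Lambda\|\le1/(2s)$ and $\|\Lambda\|_F\le\sqrt S/(2s)$. Projection onto $e^\perp$ does not increase the width, so Chevet's inequality gives
$$\mathbb EF\le w(A)/s+\sqrt{\rho S}\le2\sqrt{\rho nt}.$$
Moreover, $F$ is $\frac12\sqrt\rho$-Lipschitz in $G'$. Hence $F\le3\sqrt{\rho nt}$ with probability at least $1-e^{-2nt}$. Requiring $36\rho\le\theta/2$ gives (2). ∎

We now build a net at each scale. Fix $Q\subset\mathcal P$, $\theta\in(0,1/10)$, $\rho=\rho(\theta)$ and $t\ge\delta$. Let $\mathcal C_t$ be a maximal $\rho t$-separated subset of $\mathcal L_t(Q)$. Since $w_{2t}(\mathcal L_t(Q))^2\le8t^3\Omega(Q)$, Sudakov's inequality shows that a ball of radius $2t$ contains at most $\exp(C_\theta t\Omega(Q))$ points of $\mathcal C_t$. Therefore
$$|\mathcal C_t|\le\big|\{(a,a')\in\mathcal C_t^2:\|a-a'\|\le2t\}\big|\le\exp\big(t\Gamma(Q)+C_\theta t\Omega(Q)\big). \tag{3}$$
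The *components* $\mathcal L_t(Q)\cap\mathbb B(a,\rho t)$, $a\in\mathcal C_t$, cover $\mathcal L_t(Q)$. Their squared widths are at most $t^3\Omega(Q)$, so Lemma 11 applies to them once $n\ge\Omega(Q)/\rho^2$.

**Proposition 12.** *For all $Q\subset\mathcal P$ and $\varepsilon\in(0,1)$, we have $\mu(Q)\le(1+\varepsilon)\Gamma(Q)/\beta+C_\varepsilon\Omega(Q)$.*

*Proof.* Let $n\ge(1+\varepsilon)\Gamma(Q)/\beta+K\Omega(Q)$, with $K=K(\varepsilon)$ large. Suppose that (2) holds for every component at scale $t$, and that some pair of $Q$ with length in $[(1-\theta)t,t]$ is unsplit. The centers $a,a'$ of the components containing its endpoints then satisfy
$$(1-3\theta)t\le\|a-a'\|\le2t,\qquad B:=\mathrm d_H(\Phi_n(a),\Phi_n(a'))\le2\theta nt .$$
For fixed centers, $B$ is binomial. By Lemma 10,
$$\mathbb P(B\le2\theta nt)\le\theta^{-2\theta nt}\,\mathbb E\theta^B\le\exp\Big(-nt\big[\beta(1-3\theta)(1-\theta)-2\theta\log(1/\theta)\big]\Big).$$
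As $\beta>1/3$, we can choose $\theta=\theta(\varepsilon)$ so that the bracket is at least $\beta/(1+\varepsilon/2)$. By (3) and Lemma 11, an unsplit pair at scale $t$ exists with probability at most
$$3\exp\Big(t\Gamma(Q)+C_\theta t\Omega(Q)-\frac{\beta nt}{1+\varepsilon/2}\Big)\le3e^{-c_\varepsilon nt}.$$
Summing over $t=\delta(1-\theta)^{-j}$, $j\ge0$, and using $n\delta\ge1$, we get $\mathbb P(T(Q)>n)\le C_\varepsilon e^{-c_\varepsilon n\delta}$. The sum of these tails over $n$ is at most $C_\varepsilon/\delta\le C_\varepsilon\Omega(Q)$. ∎

### 3.2 Proof of Proposition 8

We use the one-dimensional case of the main theorem of Neeman (2014), which extends Borell's noise stability inequality.

**Lemma 13 (Neeman).** *Let $X_1,\dots,X_k$ be jointly Gaussian $N(0,1)$ variables with nonnegative covariances. Let $B_j\subset\mathbb R$ be Borel sets, and define $v_j$ by $\mathbb P(X_j\le v_j)=\mathbb P(X_j\in B_j)$. Then*
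$$\mathbb P(X_j\in B_j\text{ for all }j)\le\mathbb P(X_j\le v_j\text{ for all }j).$$

A hyperplane that splits all pairs must pass through a gap in the projection of their endpoints. Lemma 13 implies that a set of large width leaves only very small gaps.

**Lemma 14.** *If $\emptyset\ne A\subset\mathcal L_s(Q)\cap\mathbb B(a,s)$, then $q(Q)\le Cs\exp(-c\,w(A)^2/s^2)$.*

*Proof.* We may assume that $A$ is finite. For each of its points keep one pair of length at most $s$ having that point as an endpoint. Apply the map $x\mapsto(x-a)/s$, and let $Z\subset\mathbb B(0,1)$ be the image of $A$.

Given $g$, each rescaled pair projects to an interval. Let $I$ be the intersection of these intervals. Integrating over the bias gives $q(Q)\le2s\,\mathbb E|I|$. No value $\langle g,z\rangle$ with $z\in Z$ is interior to $I$. Also $I\subset[-V,V]$, where $V=\max\{|\langle g,z_1\rangle|,|\langle g,z_1'\rangle|\}$ for one fixed rescaled pair, whose endpoints have norm at most $2$.

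Put $u=w(Z)/7$. If $u<1$, the bound $\mathbb E|I|\le2\,\mathbb EV$ suffices. Otherwise set $\zeta=e^{-u^2}$, take an independent $\xi\sim N(0,1)$, and define
$$E=\{|\langle g,z\rangle-\xi|>\zeta\text{ for all }z\in Z\}.$$
If $|I|\ge3\zeta$ and $V\le u$, then $E$ holds for all $\xi$ in a subinterval of $[-u,u]$ of length $\zeta$. Hence
$$\mathbb P(|I|\ge3\zeta,\ V\le u)\le3e^{3u^2/2}\,\mathbb P(E).$$

The standard normal variables $X_z=(\langle g,z\rangle-\xi)/\sqrt{1+\|z\|^2}$ have nonnegative covariances, since $1+\langle z,z'\rangle\ge0$. On $E$ they all avoid $[-\zeta/2,\zeta/2]$. This interval has Gaussian measure at least $\zeta/3\ge\mathbb P(\xi>2u)$. Lemma 13 and concentration give
$$\mathbb P(E)\le\mathbb P\big(\max_zX_z\le2u\big)\le\mathbb P\big(\max_z\,\langle g,z\rangle-\xi\le3u\big)\le e^{-4u^2},$$
because the last variable has mean $7u$ and is $\sqrt2$-Lipschitz. Altogether,
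$$\mathbb E|I|\le3\zeta+6u\,e^{-5u^2/2}+2\,\mathbb E[V\mathbf 1\{V>u\}]\le Ce^{-cu^2}.\qquad∎$$

**Lemma 15.** *If $\mathcal L_t(Q)$ contains two points at distance $r\ge4t$, then $q(Q)\le32t^2/r$.*

*Proof.* Let the points be $x,x'$, with partners $x+v$ and $x'+v'$, where $\|v\|,\|v'\|\le t$. Write $g=\xi e+g'$ with $e=(x-x')/r$ and $g'\perp e$. Put $Y=|\langle g',v\rangle|+|\langle g',v'\rangle|$. If both pairs are split, then
$$r|\xi|\le|\langle g,v\rangle|+|\langle g,v'\rangle|\le2t|\xi|+Y.$$
This implies $|\xi|\le2Y/r$, which in turn gives $|\langle g,v\rangle|\le2Y$. Given $g$, the first pair is split with probability at most $2|\langle g,v\rangle|$. Since $\xi$ and $Y$ are independent,
$$q(Q)\le\mathbb E[4Y\mathbf 1\{|\xi|\le2Y/r\}]\le8\,\mathbb EY^2/r\le32t^2/r.\qquad∎$$

*Proof of Proposition 8.* Let $A=\mathcal L_t(Q)$ and $u=\log\mathcal N(A,t)$. Lemma 14 with $s=t$ handles the case where the width term accounts for at least half of $\kappa_t(Q)$. It remains to prove $q(Q)\le Cte^{-c\sqrt u}$.

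Let $k=\lfloor c_0\sqrt u\rfloor$ for a small absolute constant $c_0$. Since $q(Q)\le t$ by Lemma 10, we may assume $k\ge2$. If $A$ has two points at distance at least $2^kt$, Lemma 15 finishes the proof.

Otherwise $\mathcal N(A,2^kt)=1$. Hence some $s\in\{2t,4t,\dots,2^kt\}$ satisfies $\mathcal N(A,s/2)\ge e^{u/k}\mathcal N(A,s)$. One ball $B$ in an optimal cover at radius $s$ then has $\log\mathcal N(A\cap B,s/2)\ge u/k$. Sudakov's inequality gives $w(A\cap B)^2\gtrsim s^2u/k$, and Lemma 14 yields
$$q(Q)\le C2^kt\,e^{-c_1u/k}\le Ct\exp\big((c_0-c_1/c_0)\sqrt u\big).$$
Here $c_1$ does not depend on $c_0$, so we may take $c_0^2\le c_1/2$. ∎

### 3.3 Proof of Theorem 5: Lower Bounds

Both bounds use the following observation. Let $Q\subset\mathcal P$ be finite, and let $\Psi$ be a monotone function on its subsets with $\Psi(\emptyset)=0$. For $P\subset Q$, let $P'$ be the set of its pairs that a fresh random hyperplane leaves unsplit. Then
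$$\mathbb E[\Psi(P)-\Psi(P')]\le\Delta\ \text{ for all }P\subset Q\quad\Longrightarrow\quad\Psi(Q)\le\Delta\,\mathbb ET. \tag{4}$$
Indeed, as hyperplanes are added, the successive losses sum to $\Psi(Q)$. The expected loss in step $n+1$ is at most $\Delta\,\mathbb P(T>n)$.

**The global term.** Fix $t\ge\delta$ and $K\ge4$. Let $x_1,\dots,x_J$ be a maximal $Kt$-separated subset of $\mathcal L_t$. The balls $\mathbb B(x_j,Kt)$ cover $\mathcal L_t$, and $\mathcal L_t\subset\mathcal L_{Kt}$. Sudakov's inequality in each ball gives
$$\log\mathcal N(\mathcal L_t,t)\le\log J+CK^3t\,\Omega. \tag{5}$$

Pair each $x_j$ with a differently labeled point within distance $t$, and let $Q$ be the resulting set of $J$ distinct pairs. Let $q_L$ be the maximum of $q(P)$ over $P\subset Q$ with $|P|=L$. By Lemmas 10 and 15 and Proposition 8,
$$q_1\le t,\qquad q_L\le t\min\big\{32/K,\ Ce^{-c\sqrt{\log L}}\big\}\quad(L\ge2).$$
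The series $\sum_LL^{-1}e^{-c\sqrt{\log L}}$ converges. By dominated convergence, we can fix $K=K(\varepsilon)$ such that $\sum_Lq_L/L\le(1+\varepsilon)t$.

Take $\Psi(P)=h_{|P|}$, where $h_m=\sum_{j\le m}1/j$. For $0\le k\le m$,
$$h_m-h_{m-k}=\int_0^1\frac{(1-v)^{m-k}-(1-v)^m}{v}\,dv=\sum_{L=1}^k\binom kL\int_0^1v^{L-1}(1-v)^{m-L}\,dv=\sum_{L=1}^k\frac{\binom kL}{L\binom mL}.$$
If $k$ is the number of pairs split among $m$ given ones, then $\mathbb E\binom kL\le\binom mLq_L$. So (4) applies with $\Delta=(1+\varepsilon)t$ and gives
$$\log J\le h_J\le(1+\varepsilon)t\,\mathbb ET.$$
Combining this with (5) and taking the supremum over $t$ proves $\mathbb ET\ge(1-\varepsilon)\Gamma-C_\varepsilon\Omega$.

**The local term.** We first bound the width that an arbitrary set loses when it is cut by a random half-space.

**Lemma 16.** *Let $Z\subset\mathbb B(0,1)$ be finite, let $s\ge0$, and put $Z_s=\{z\in Z:\langle g,z\rangle>-s\}$. Then*
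$$\mathbb E\big[w(Z)^2-w(Z_s)^2\big]\le Ce^{-s^2/4}.$$

*Proof.* Assume $W=w(Z)>0$, and let $\tilde g$ be an independent copy of $g$. We tilt the direction $\tilde g$ towards $g$ until its maximizer enters $Z_s$. For $0\le\ell\le\lfloor W\rfloor$, put $\alpha_\ell=\ell/W$. Let $z_\ell$ be the almost surely unique maximizer of $\langle\tilde g+\alpha_\ell g,\cdot\rangle$ on $Z$, and let $Y_\ell=\langle g,z_\ell\rangle$.

For fixed $\ell$, the vectors
$$u=\frac{\tilde g+\alpha_\ell g}{\sqrt{1+\alpha_\ell^2}},\qquad u'=\frac{g-\alpha_\ell\tilde g}{\sqrt{1+\alpha_\ell^2}}$$
are independent standard Gaussians. The point $z_\ell$ depends only on $u$, and
$$Y_\ell=\frac{\alpha_\ell\max_{z\in Z}\langle u,z\rangle+\langle u',z_\ell\rangle}{\sqrt{1+\alpha_\ell^2}}.$$
Thus $\mathbb EY_\ell\in[\ell/\sqrt2,\ell]$. Integrating first over $u'$ and then using concentration in $u$ gives $\mathbb Ee^{v(Y_\ell-\mathbb EY_\ell)}\le e^{v^2/2}$. Consequently,
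$$\|Y_\ell\|_{L^2}\le\ell+1,\qquad\pi_\ell:=\mathbb P(Y_\ell\le-s)\le e^{-s^2/2-\ell^2/4}.$$

Let $F=\max_Z\langle\tilde g,\cdot\rangle-\max_{Z_s}\langle\tilde g,\cdot\rangle$, where an empty maximum is $0$. Then $\mathbb EF=W-\mathbb Ew(Z_s)$. If $\ell$ is the first index with $Y_\ell>-s$, then $z_\ell\in Z_s$, and its optimality gives
$$F\le\langle\tilde g,z_0-z_\ell\rangle\le\alpha_\ell(Y_\ell-Y_0).$$
For $\ell\ge1$ this case has probability at most $\pi_{\ell-1}$. With probability at most $\pi_{\lfloor W\rfloor}$ there is no such index. In that case we use $F\le2\max_Z|\langle\tilde g,\cdot\rangle|$, whose $L^2$ norm is at most $C(W+1)$. By Cauchy–Schwarz,
$$\mathbb EF\le\sum_{\ell=1}^{\lfloor W\rfloor}\frac{\ell(\ell+2)}W\sqrt{\pi_{\ell-1}}+C(W+1)\sqrt{\pi_{\lfloor W\rfloor}}\le\frac CW\,e^{-s^2/4}.$$
The claim follows from $W^2-w(Z_s)^2\le2W(W-w(Z_s))$. ∎

Now fix a data point $y$ and a finite set $A\subset\mathbb B(y,r)$ of data points whose labels differ from that of $y$. Let $A'$ consist of the points that a random hyperplane does not split from $y$. Put $\tau=\langle g,y\rangle+b$. For $\tau\ne0$,
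$$A'\supset\{x\in A:\langle\operatorname{sign}(\tau)\,g,\,x-y\rangle>-|\tau|\}.$$
Given $g$, the density of $\tau$ is at most $2$, and the loss of width is nonnegative. Applying Lemma 16 to $(A-y)/r$ therefore gives
$$\mathbb E\big[w(A)^2-w(A')^2\big]\le2\int_{\mathbb R}Cr^2e^{-\tau^2/4r^2}\,d\tau\le Cr^3 .$$
The same holds for every subset of $A$. By (4),
$$w(A)^2\le Cr^3\,\mathbb ET. \tag{6}$$
Taking the supremum over finite subsets extends (6) to infinite $A$.

Finally, consider a nonempty set $A=\mathcal L_t\cap\mathbb B(a,t)$. Choose $y_1\in A$ and a differently labeled point $y_2$ within distance $t$ of it. Let $A_j$ be the set of points in $A$ whose label differs from that of $y_j$. Then $A=A_1\cup A_2$ and $A_j\subset\mathbb B(y_j,3t)$. Centering each nonempty $A_j$ at one of its points shows that $w(A)\le w(A_1)+w(A_2)+t$. So (6) gives
$$w(A)^2/t^3\lesssim\mathbb ET+1/t.$$
A closest pair and Lemma 10 give $\mathbb ET\ge1/\delta\ge1/t$. Hence $\Omega\lesssim\mathbb ET$.

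Together with the global bound at $\varepsilon=1/2$, this yields $\Gamma+\Omega\lesssim\mathbb ET$. Proposition 12 with $Q=\mathcal P$ completes the proof of Theorem 5. ∎

### 3.4 Proof of Theorem 6

Let $Q_n$ be the set of pairs left unsplit by $H_1,\dots,H_n$. Then $\mathbb E[(T-n)_+\mid H_1,\dots,H_n]=\mu(Q_n)$. Put $U=\mu(Q_{T-1})$. This is the expected time that fresh hyperplanes would need to split the last surviving set.

*Step 1: reduction to the last surviving set.* We prove a version of the reduction of Aldous (1991):
$$\operatorname{Var}T\le2\,\mathbb E[TU]. \tag{7}$$
Let $T_i\ge T$ be the first $n$ such that the hyperplanes $H_j$ with $j\le n$ and $j\ne i$ split all pairs. It does not depend on $H_i$. The Efron–Stein inequality, which holds for square-integrable functions of an independent sequence, gives
$$\operatorname{Var}T\le\sum_i\mathbb E(T_i-T)^2\le2\sum_i\sum_n\mathbb E\big[(T_i-n)\mathbf 1\{T\le n<T_i\}\big].$$
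The terms with $n<i$ vanish. For $n\ge i$, condition on $H_1,\dots,H_n$ and interchange $H_i$ and $H_n$. The term becomes $\mathbb E[\mu(Q_{n-1})\mathbf 1\{T=n\}]$. There are $n$ choices of $i$, so summation gives (7).

*Step 2: a set that is slow to split is rarely split in one step.* We claim that for $v$ above an absolute constant,
$$\mu(Q)\ge v/\delta\quad\Longrightarrow\quad q(Q)\le C\delta e^{-c\sqrt v}. \tag{8}$$
Proposition 12 gives $\mu(Q)\lesssim\sup_{t\ge\delta}(1+\kappa_t(Q))/t$. For large $v$, some $t\ge\delta$ must therefore satisfy $\kappa_t(Q)\gtrsim vt/\delta$. In particular $\mathcal L_t(Q)\ne\emptyset$, and Proposition 8 gives $q(Q)\le Ct\exp(-c\sqrt{vt/\delta})$. Now (8) follows from $2\sqrt{vt/\delta}\ge\sqrt v+\sqrt{t/\delta}$.

*Step 3: the last surviving set is quick to split.* Call a time $n$ *relevant* if $v\le\delta\mu(Q_n)<2v$. All relevant times precede $T$. From the first of them, the expected remaining time until $T$ is less than $2v/\delta$. So the expected number of relevant times is at most $2v/\delta$. By (8),
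$$\mathbb P(v\le\delta U<2v)=\sum_{n\ge0}\mathbb E\big[q(Q_n)\mathbf 1\{n\text{ is relevant}\}\big]\le Cve^{-c\sqrt v}.$$
Summing over dyadic $v$ shows that $\|U\|_{L^2}\lesssim1/\delta$.

Since $\mu(Q_n)\le\mathbf 1\{T>n\}\,\mathbb ET$, we also have
$$\mathbb ET^2\le2\sum_{n\ge0}\mathbb E(T-n)_+\le2(\mathbb ET)^2.$$
Cauchy–Schwarz in (7) now gives $\operatorname{Var}T\lesssim\mathbb ET/\delta$.

For the second assertion, a closest pair survives $\lfloor2\,\mathbb ET\rfloor$ hyperplanes with probability at least $(1-\delta)^{2\mathbb ET}$. As $\delta<0.8$, this is at least $e^{-C\delta\,\mathbb ET}$. ∎

### 3.5 Proof of Theorem 7

Use the nets $\mathcal C_t$ of Section 3.1 with $Q=\mathcal P$, $\theta=10^{-3}$ and $t=2^j\delta$, $j\ge0$. For $a,a'\in\mathcal C_t$, the variable $D(a,a')$ is binomial. By symmetry and Lemma 10, its mean $\nu$ lies between $n\|a-a'\|/6$ and $n\|a-a'\|/2$. Markov's inequality for $e^{\pm D(a,a')}$ gives
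$$\nu/2-\theta nt\le D(a,a')\le2\nu+\theta nt$$
with probability at least $1-2e^{-\theta nt}$.

We require these bounds for all pairs of centers, and (2) for all components. By (3) and the assumption on $n$, the failure probability is at most
$$\sum_t4|\mathcal C_t|^2e^{-\theta nt}\le\sum_t4e^{-\theta nt/2}\le\eta.$$
Replacing two points by their centers changes $D$ by at most $2\theta nt$ and their distance by at most $2\theta t$. On the good event, for every dyadic $t$ and all $x,y\in\mathcal L_t$, we thus have
$$\tfrac1{12}\|x-y\|-5\theta t\le D(x,y)/n\le\|x-y\|+5\theta t .$$

Fix $x_*\in\mathcal X^-$ and any data point $x$. Put $r=\mathrm d(x_*,\mathcal X^+)$ and $s=\|x-x_*\|$. Both points belong to $\mathcal L_{r+s}$. Choosing a dyadic $t\in[r+s,2(r+s)]$ gives
$$\frac s{12}-\frac{r+s}{100}\le\frac{D(x_*,x)}n\le s+\frac{r+s}{100}.$$
Applied to $x\in\mathcal X^+$, this shows that $r/16\le m(x_*)/n\le1.02\,r$. Applied to $x\in\mathcal X^-$, it shows that the neuron of $x_*$ is active when $s\le r/20$ and inactive when $s\ge20r$.

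Suppose that $x_*$ and $x$ lie in one ball $\mathbb B(a,\mathrm d(a,\mathcal X^+)/50)$. Then $s\le2r/49<r/20$. Forward selection therefore picks at most one point from each such ball, and it terminates with $\hat n\le M(1/50)$. At termination the activation regions cover $\mathcal X^-$, which gives both interpolation and $\hat n\ge M(20)$. ∎

### 3.6 Proof of Corollary 4

By Theorems 5 and 6,
$$\operatorname{Var}(T/\mathbb ET)\lesssim\frac1{\delta(\Gamma+\Omega)},\qquad\mathbb P(T>2\,\mathbb ET)\ge e^{-C\delta(\Gamma+\Omega)}.$$
These two bounds prove the first part. In the second part, $\delta\Gamma\ge\Gamma/\Omega\to\infty$, so $T$ concentrates. Since $\beta\to1$ and $\varepsilon$ is arbitrary, Theorem 5 identifies the mean. ∎

## 4 Examples

We return to general $\lambda\ge R$.

### 4.1 A Smooth Decision Boundary

Let $\mathcal X^+=S^{d-1}$ and $\mathcal X^-=(1-\delta)S^{d-1}$, with $d\ge2$. For $\delta\le t\le1$, the set $\mathcal L_t$ is the whole data set, and $\log\mathcal N(\mathcal L_t,t)=(d-1)\log(1/t)+O(d)$. Every data set satisfies $\Omega\le(d+1)/\delta$, so the global term dominates. As $\delta\to0$ and $\lambda\to\infty$, Corollary 4 gives
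$$T=(1+o(1))\,\sqrt{2\pi}\,\lambda\,\frac{(d-1)\log(1/\delta)}\delta$$
in probability, however $d$ varies.

### 4.2 Robust Memorization

Take $N$ samples at pairwise distances at least $\Delta$, each with a differently labeled sample within distance $2\Delta$. Replace every sample by a ball of radius $r\le\Delta/4$. Interpolation then means robustness to all perturbations of size $r$.

For all $t\ge\delta$ we have $\mathcal N(\mathcal L_t,t)\le N$ and $w_t(\mathcal L_t)\lesssim r\sqrt d+t\sqrt{\log N}$. At $t=2\Delta$, the set $\mathcal L_t$ contains all the balls. There $w_t(\mathcal L_t)\gtrsim r\sqrt d$, and Sudakov's inequality gives $\kappa_t(\mathcal P)\gtrsim\log N$. Hence
$$\mathbb ET\simeq\frac\lambda\Delta\Big(\log N+\frac{d\,r^2}{\Delta^2}\Big)$$
for every such placement and labeling. Robustness costs only a constant factor in width up to $r\simeq\Delta\sqrt{\log(N)/d}$. Beyond that radius the required width grows quadratically in $r$.

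### 4.3 Two Scales

For $d\ge2$ and $\delta\le1/2$, let $\mathcal X^\pm=\mathbb B(\pm\frac32e_1,1)\cup\{3e_2\pm\frac\delta2e_1\}$, and take $\lambda=R=4$. For $t<1$, the set $\mathcal L_t$ has two points. For $t\ge1$ we have $\kappa_t(\mathcal P)\lesssim d$, with the reverse inequality at $t=3$. Thus $\mathbb ET\simeq d+1/\delta$.

A mutual covering with radii at most $1/2$ has at least $2^d$ components and has both isolated points among its centers. The bound (1) is then at least of order $d/\delta$. For $d\simeq1/\delta$ this is the square of the threshold.

## 5 Conclusion

We determined, for every data set and up to absolute constants, the width at which a random threshold layer first permits interpolation. Two obstructions account for it: the number of places where the classes come close, and the Gaussian width of a single such place. The transition is sharp exactly when the threshold is much larger than the time needed to split one closest pair.

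The lower bounds concern a random first layer with threshold activations. A trained first layer can be much narrower, as linearly separable classes show. We have also not identified the leading constant when the local term is comparable to the global one or larger, although Theorem 6 controls the fluctuations in that regime too.
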